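# Asymptotically Densest Necessary Subgraphs of Maximally $r$-Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-robustness of a communication graph measures its ability to support consensus when some agents misbehave. Lee and Panagou showed that the sparsest maximally robust graphs on $n$ nodes have $3n^2/8-O(n)$ edges. They also found subgraph structures that every maximally robust graph must contain, which account for about a third of this number. We determine how far such structures can be enlarged. (a) As $n\to\infty$, the densest graph contained in every maximally robust graph on $n$ nodes has
$$\tfrac38n^2-n^2\,2^{-2\sqrt{\log_2 n}+O(\log\log n)}$$
edges. (b) Below maximum robustness, this number stays $(3/8-o(1))n^2$ if $n-2r=o(\log n)$, and is $o(n^2)$ if $(n-2r)/\log n\to\infty$. (c) For all $r\ge2$ and $n\ge 2r$, the largest necessary clique has exactly $\lfloor r/(n-2r+2)\rfloor+2$ nodes.

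## I. Introduction

Consensus protocols let a team of agents agree on a value through local communication, but one misbehaving agent can disrupt the standard linear protocol. The W-MSR algorithm [1] tolerates a bounded number of such agents when the communication graph is $r$-robust for sufficiently large $r$. No graph on $n$ nodes is more than $\lceil n/2\rceil$-robust [1], and graphs attaining this level are called maximally robust. Since links are costly, it is natural to ask how much of such a network is forced on its designer.

Guerrero-Bonilla, Prorok and Kumar [4] constructed robust graphs with the fewest nodes. Lee and Panagou [2] found the minimum number of edges at maximum robustness. It is $3r(r-1)/2$ for $n=2r-1$ and $\lfloor(3r^2-2r+2)/2\rfloor$ for $n=2r$, which is $3n^2/8-O(n)$ in both cases.

Their proofs rest on necessary subgraph structures. For odd $n$ there must be an $(r+1)$-clique. For even $n$ there must be a $\lfloor (r+4)/2\rfloor$-clique and a nearly complete subgraph on $r+1$ nodes. Each of these has at most $(1/8+o(1))n^2$ edges. In their sequel [3], which also treats $(r,s)$-robustness, they note that the clique bounds might not be optimal. We ask for the densest graph of any shape that occurs in every $r$-robust graph on $n$ nodes.

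Chung and Erdős [5] studied the analogous question for graphs with a given number of edges, and related it by complementation to universal graphs. Bucić, Draganić and Sudakov [6] settled the remaining cases up to constant factors. They found a transition when the complement has average degree of order $\log n$. Allen, Böttcher and Liebenau [7] constructed sparse universal graphs for graphs of bounded degeneracy. These results do not directly answer our question, since the complement of a maximally robust graph can have about $n^2/8$ edges.

*Contributions:* (a) For large $n$, we explicitly construct one graph that lies in every maximally robust graph and has asymptotically as many edges as the sparsest one. We determine the smallest possible shortfall up to a polylogarithmic factor, and do the same for every fixed value of $n-2r$. (b) We show that this common structure disappears as $n-2r$ passes the scale $\log n$. (c) We find the largest necessary clique for all $r\geq2$ and $n\ge2r$.

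*Organization:* Section II gives notation and tools. Section III bounds the size of necessary subgraphs, Section IV gives the construction, and Section V concludes.

## II. Preliminaries

### 1) Notation and Basic Tools

Graphs are simple and undirected, and subgraphs need not be induced. We write $e(G)$ for the number of edges, $\log$ for $\log_2$, and $x_+=\max\{x,0\}$.

If $X$ is a sum of independent indicators with mean $\mu$, then
$$\mathbb E\,\theta^X\le e^{(\theta-1)\mu}\qquad(\theta>0).\tag{1}$$
Suppose instead that the indicators split into $\chi$ groups, each consisting of mutually independent variables. Hölder's inequality gives $\mathbb E\,\theta^{X/\chi}\le e^{(\theta-1)\mu/\chi}$, as in [10]. Hence the Chernoff bounds hold in the form
$$\Pr(X\le\mu-d)\le e^{-d^2/(2\chi\mu)},\qquad \Pr(X\ge2\mu')\le e^{-\mu'/(3\chi)}\tag{2}$$
for $d\ge0$ and $\mu'\ge\mu$. We also use the following theorem.

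**Proposition 1** (Janzer and Sudakov [8, Theorem 1.2]). *For every $k$ there is $C_k$ such that, for large $n$, every graph with at most $n$ nodes and average degree at least $C_k\log\log n$ has a $k$-regular subgraph.*

### 2) Fundamentals of $r$-Robustness

**Definition 1** ($r$-robust [1]). A nonempty set $S$ of nodes is *$r$-reachable* if one of its nodes has at least $r$ neighbors outside $S$. A graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

In particular, a graph is $r$-robust if all nonempty sets of size at most $n/2$ are $r$-reachable. Throughout, $r\ge2$, $n\ge2r-1$, and
$$q=n-2r+2.$$
Maximum robustness corresponds to $q\in\{1,2\}$.

**Definition 2** (necessary subgraph). A graph is *necessary* for $(n,r)$ if every $r$-robust graph on $n$ nodes contains a copy of it. We write $f(n,r)$ for the largest number of edges of a necessary graph.

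**Definition 3** (host). A *host* for $(n,r)$ is a graph on exactly $n$ nodes that contains a copy of the complement of every $r$-robust graph on $n$ nodes.

A graph on $n$ nodes is necessary if and only if its complement is a host. Thus $f(n,r)=\binom n2-\min e(\Gamma)$, where the minimum is over hosts $\Gamma$.

We write $H$ for the complement of a graph $G$ on the node set $V$. The set $N(u)$ always denotes the neighbors of $u$ **in $H$**. For $B\subseteq V$, let
$$R(B)=\{u\in V:|N(u)\cap B|<q\}.$$

**Lemma 1.** *If $G$ is $r$-robust, then $|B\cup R(B)|\ge r+q>n/2$ for every $B\subseteq V$.*

*Proof.* Otherwise some set $S$ of $r-1$ nodes avoids $B\cup R(B)$. Each node of $S$ has at most $(n-r+1)-q=r-1$ neighbors of $G$ outside $S$. Each node of $V\setminus S$ has at most $r-1$ neighbors in $S$. So neither set is $r$-reachable. ∎

## III. Bounds on Necessary Subgraphs of $r$-Robust Graphs

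### A. Case 1: Cliques

For $q=1$, the $(r+1)$-clique of [2] is optimal, as the first example in the proof of Proposition 2 below shows. We settle all other cases. The lower bound removes maximal cliques in succession, a device familiar from multiple domination (see [11]).

**Theorem 1.** *For $r\ge2$ and $n\ge2r$, the largest necessary clique has exactly $\lfloor r/q\rfloor+2$ nodes.*

*Proof.* Let $t=\lfloor r/q\rfloor+1$. Suppose that $G$ is $r$-robust and has no clique with more than $t$ nodes. Then $t\ge2$, and $qt\le r+q\le n$.

Choose cliques $C_1,\dots,C_q$, each maximal in the graph left after deleting the earlier ones, and let $B$ be their union. Every node outside $B$ has a non-neighbor in each $C_i$, so $R(B)\subseteq B$. Lemma 1 gives $r+q\le|B|\le qt\le r+q$. Hence $r=q(t-1)$, and every $C_i$ has $t$ nodes. It follows that *every* node outside $C_i$ has a non-neighbor in $C_i$.

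Since $q,t\ge2$, we have $t\le r$ and $(q-1)t\le r+q-2$. We can therefore partition $V$ into a set $S_1\supseteq C_1$ of size $r$ and a set $S_2\supseteq C_2\cup\dots\cup C_q$ of size $r+q-2$. Each node of $S_2$ misses a node of $S_1$, and each node of $S_1$ misses at least $q-1$ nodes of $S_2$. Neither set is $r$-reachable, a contradiction.

For sharpness, split a set $K$ of $r$ nodes into $t\le r$ parts as equally as possible. A smallest part $P$ has size $p$ with $1\le p\le q-1$, and every part has size at most $p+1$. Add $V\setminus K$ as one more part, and let $G$ be the resulting complete $(t+1)$-partite graph.

We have $|V\setminus P|\ge2r-1$. So among any two disjoint nonempty sets, one, say $S$, omits at least $r$ nodes of $V\setminus P$. There are three cases.

- If $S$ meets $P$, a node of $S\cap P$ is adjacent to those $r$ nodes.
- If $S$ meets $K$ but not $P$, then $|V\setminus S|\ge r+p$, and a node of $S\cap K$ has at most $p$ non-neighbors.
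- If $S$ avoids $K$, each of its nodes is adjacent to all of $K$.

Thus $G$ is $r$-robust, and its largest clique has $t+1$ nodes. ∎

For $q=2$, the value in Theorem 1 is the bound $\lfloor(r+4)/2\rfloor$ of [2].

### B. Case 2: Arbitrary Subgraphs

We start with two simple bounds. The second adapts the counting argument of [6, Lemma 2.1].

**Proposition 2.** *For all $r\ge 2$ and $n\ge 2r-1$,*
$$f(n,r)\le\min\Big\{\frac{3n^2}8,\ \frac{12n^2\ln n}{q}\Big\}.$$

*Proof.* Join each node of an $r$-set $K$ to all other nodes, and add no further edges. A nonempty set $S$ with $|S|\le n/2$ omits at least $r$ nodes, so it is $r$-reachable whether or not it meets $K$. This graph is therefore $r$-robust. Consequently every host contains a clique on $n-r\ge(n-1)/2$ nodes, and
$$\binom n2-\binom{n-r}2\le\frac{3n^2}{8}.\tag{3}$$

The second bound is trivial if $q<24\ln n$. Otherwise, let $H$ contain each possible edge independently with probability $p=q/(4n)$. By (2), all its degrees are below $q/2$ with probability at least $1-ne^{-q/12}\ge1/2$. In that event, each node of a set of size at most $n/2$ has more than $n/2-q/2=r-1$ outside neighbors in $G$, so $G$ is $r$-robust.

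A necessary graph $F$ must therefore satisfy $n!\,(1-p)^{e(F)}\ge1/2$. This gives $e(F)\le (n\ln n)/p=4n^2\ln n/q$. ∎

The next theorem shows that $f(n,r)$ falls short of $3n^2/8$ by at least $n^{2-o(1)}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $n$ and $n/3\le r\le\lceil n/2\rceil$,*
$$f(n,r)\le\frac{3n^2}8-\frac{c\,n^2\,2^{-2\sqrt{\log n}}}{(\log n)^{5/4}}.$$

*Proof.* Let $\Gamma$ be a host, let $Q$ be a clique of $n-r$ nodes in it, and let $E$ be the number of edges of $\Gamma$ not inside $Q$. By (3), it suffices to bound $E$ from below. Put
$$k=\lceil\sqrt{\log n}\rceil,\qquad m=\Big\lfloor\frac{ne^{-k/2}}{10\ln n}\Big\rfloor,\qquad p=\frac k{2m}.$$
Then $m=n^{1-o(1)}$, $m=o(n)$ and $p=n^{-1+o(1)}$. Let $H_0$ be a random graph on $n-r+m$ nodes with edge probability $p$. Obtain $H$ by adding $r-m$ isolated nodes.

*Step 1: the complement $G$ of $H$ is $r$-robust with probability $1-o(1)$.* With probability $1-o(1)$, all degrees in $H_0$ are at most $\sqrt n$. Let $m'=m+\lfloor\sqrt n\rfloor$. Since $(1-p)^{m'}=(1+o(1))e^{-k/2}$, the probability that $H_0$ has a dominating set of size at most $m'$ is at most
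$$n^{m'}\exp\!\big(-(\tfrac12-o(1))ne^{-k/2}\big)=o(1).$$

Suppose that the degree bound holds and that no such dominating set exists. Let $S$ be a nonempty set of size at most $n/2$ that is not $r$-reachable in $G$. Each of its nodes has at least $n-|S|-r+1>0$ neighbors of $H$ outside $S$. Hence $S\subseteq V(H_0)$, the set $V(H_0)\setminus S$ dominates $H_0$, and $n-|S|-r+1\le\sqrt n$. This dominating set has $n-r+m-|S|\le m'$ nodes, a contradiction.

*Step 2: many nodes require images with many neighbors outside $Q$.* Fix an $m$-set $M\subseteq V(H_0)$ and an injection $\varphi:M\to V(\Gamma)\setminus Q$. For $w\in V(\Gamma)$, let $d(w)$ be the number of its neighbors in $\varphi(M)$. Call $w$ *light* if $d(w)\le m(2n)^{-1/k}$. The fraction of $k$-subsets of $\varphi(M)$ that have a light common neighbor is at most
$$\sum_{w\text{ light}}(d(w)/m)^k\le\tfrac12.$$

Call $v\in V(H_0)\setminus M$ *demanding* if it has exactly $k$ neighbors in $M$ and their images have no light common neighbor. Using $k!\le e\sqrt k\,(k/e)^k$, the probability of exactly $k$ neighbors in $M$ is
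$$\rho=(1+o(1))\,e^{-k/2}\frac{(k/2)^k}{k!}\ge\frac{e^{k/2}\,2^{-k}}{3\sqrt k}.$$
The $n-r$ nodes of $V(H_0)\setminus M$ are demanding independently, each with probability at least $\rho/2$. By (2), fewer than $(n-r)\rho/4$ are demanding with probability at most $e^{-(n-r)\rho/16}$.

There are at most $n^{2m}\le\exp(ne^{-k/2}/5)$ pairs $(M,\varphi)$, while $\rho e^{k/2}\ge(e/2)^k/(3\sqrt k)\to\infty$. So with probability $1-o(1)$, every pair has at least $(n-r)\rho/4$ demanding nodes.

*Step 3: counting edges.* Fix $H$ with the properties from both steps. It embeds in $\Gamma$, and the embedding places at least $m$ nodes of $H_0$ outside $Q$. Take $m$ of them as $M$, and let $\varphi$ be the restriction of the embedding. The demanding nodes have distinct images, none of which is light. Therefore
$$2E\ge\sum_wd(w)\ge\frac{(n-r)\rho}4\,m\,(2n)^{-1/k}
=\Omega\Big(\frac{n^2\,2^{-k-(\log n)/k}}{\sqrt k\,\log n}\Big).$$
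The theorem follows because $k+(\log n)/k\le2\sqrt{\log n}+1$. ∎

## IV. Construction of Dense Necessary Subgraphs

We now build a host that consists of a clique on about half of the nodes and few other edges. We first show that, for small $q$, the complement of every $r$-robust graph has a set of about $n/2$ nodes whose incident edges can be recorded in short lists. We then give one graph that accommodates all such lists.

**Definition 4** ($(\varepsilon,a,W)$-listed). A graph $H$ on $n$ nodes is *$(\varepsilon,a,W)$-listed* if its nodes can be identified with $1,\dots,n$ so that there are a set $L$ with $|L|\ge(1/2-\varepsilon)n$ and lists $A(v),P(v)\subseteq V\setminus\{v\}$ with the following properties.

1. For each edge with an end in $L$, one end is on a list of the other end.
2. $|A(v)|\le a$ for every $v$.
3. If $u\in P(v)$, then $u\cdot v\le Wn^2\,2^{-|P(v)|}$.

### A. Structure of the Complements

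The next proof combines Proposition 1 with the usual random choice of a dominating set [12], weighted here by a dual linear program.

**Lemma 2.** *For each fixed $q\ge1$ there is $C$ such that, for large $n=2r-2+q$, the complement $H$ of every $r$-robust graph on $n$ nodes is*
$$\big(2/\sqrt n,\ \lceil C\log\log n\rceil,\ (\log n)^{4q+1}\big)\text{-listed}.$$

*Proof.* Choose $B\subseteq V$ to minimize $2|B|+|R(B)|$. Put $R=R(B)$, $U=V\setminus R$ and $m=|B|$. Lemma 1 gives $|R|+m\ge n/2$. Minimality gives
$$m\le|B'|+\tfrac12|R(B')\cap U|\qquad\text{for all }B'\subseteq V.\tag{4}$$
We will take $L=R\cup M$, where $M\subseteq U$ has about $m$ nodes.

*Step 1: the edges meeting $R$.* Fix $k=k(q)$ so that a binomial variable with parameters $k$ and $1/8$ is at least $q$ with probability at least $3/4$. Let $H_R$ consist of the edges of $H$ with an end in $R$.

Suppose that $H_R$ has a $k$-regular subgraph on a node set $Y$. The set $Y\setminus R$ is independent in this subgraph, so $|Y\cap R|\ge|Y|/2$. Add each node of $Y$ to $B$ independently with probability $1/8$. No node enters $R(B)$, and each node of $Y\cap R$ leaves it with probability at least $3/4$. The expected change in $2|B|+|R(B)|$ is thus at most $|Y|/4-3|Y|/8<0$, a contradiction.

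By Proposition 1, every nonempty subgraph of $H_R$ has a node of degree less than $C_k\log\log n$. Delete such nodes one at a time, and let $A_0(v)$ be the set of neighbors that $v$ has when it is deleted. These lists record every edge meeting $R$.

If $m=0$, take $L=R$, $A(v)=A_0(v)$ and $P(v)=\emptyset$, and we are done. Assume from now on that $m\ge1$.

*Step 2: a fractional choice of $M$.* Put
$$\delta=\frac1{\log n},\qquad\lambda=\ln\frac nm+4q\ln\frac1\delta,\qquad\beta=\frac\lambda{(1-\delta)^2}.$$
Introduce a variable $w_{u,A}\ge0$ for each $u\in U$ and each $A\subseteq N(u)$ with $|A|\le q-1$. Maximize $\sum w_{u,A}$ subject to
$$\sum_Aw_{u,A}\le1\quad(u\in U),\qquad\sum_{(u,A):\,v\in N(u)\setminus A}w_{u,A}\le\beta\quad(v\in V).\tag{5}$$
We claim that the optimum is at least $m$. By duality, it equals
$$\beta\sum_vz_v+\sum_{u\in U}(1-\zeta_u)_+\tag{6}$$
for some weights $z_v\ge0$. Here $\zeta_u$ is the sum of the weights on $N(u)$ after the $q-1$ largest are dropped. If $|N(u)|<q$, then $\zeta_u=0$.

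Form $B'$ by choosing each $v$ independently with probability $\min\{1,(1-\delta)\beta z_v\}$. If an undropped neighbor of $u$ is chosen with probability $1$, then so are the $q-1$ dropped neighbors, and $u\notin R(B')$. Otherwise the number $X$ of chosen undropped neighbors has mean $(1-\delta)\beta\zeta_u$, and (1) gives
$$\Pr(u\in R(B'))\le\delta^{-q}\,\mathbb E\,\delta^X\le g(\zeta_u),\qquad\text{where } g(\zeta)=\delta^{-q}e^{-\lambda\zeta}.$$
The function $g$ is convex and decreasing, with $g(1/4)\le1$ and $g(1)\le\delta m/n$. Hence, for all $\zeta\ge0$,
$$\min\{1,g(\zeta)\}\le\tfrac43(1-\zeta)_++\delta m/n.$$
Taking expectations in (4) yields
$$m\le(1-\delta)\beta\sum_vz_v+\tfrac23\sum_{u\in U}(1-\zeta_u)_++\delta m.$$
Since $2/3\le1-\delta$, the quantity (6) is at least $m$, as claimed.

*Step 3: rounding.* Scale an optimal solution of (5) to have value $m$. Independently for each $u\in U$, select at most one pair $(u,A)$, each with probability $w_{u,A}$. If a pair is selected, put $u$ in $M$ and set $A_1(u)=A$. For all nodes outside $M$, set $A_1(u)=\emptyset$. Define
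$$A(v)=A_0(v)\cup A_1(v),\qquad P(v)=\{u\in M:v\in N(u)\setminus A_1(u)\}.$$
Properties 1 and 2 of Definition 4 hold for $L=R\cup M$ and a suitable $C$.

By Chebyshev's inequality, $\big||M|-m\big|\le2\sqrt m$ with probability at least $3/4$. Let $\Phi=\sum_v2^{|P(v)|}$. By (1) and (5), $\mathbb E\Phi\le ne^\beta$, so $\Phi\le2ne^\beta$ with probability at least $1/2$. Fix an outcome with both properties. Then $|L|\ge n/2-2\sqrt n$ and $|M|\le3m$.

For large $n$ we have $\beta\le\lambda+3\delta\lambda\le\lambda+3$. With $W=(\log n)^{4q+1}$, it follows that
$$|M|\,\Phi\le6e^3n^2(\log n)^{4q}\le Wn^2/4.\tag{7}$$

*Step 4: numbering the nodes.* If $M$ is empty, any numbering works. Otherwise, sort the nodes by nonincreasing $|P(v)|$, and let $j(v)$ be the position of $v$. Then $j(v)\le\Phi\,2^{-|P(v)|}$. Put $\pi(v)=\min\{j(v),|M|\}$ for $v\in M$, and $\pi(v)=j(v)$ for $v\notin M$.

For each $i$, at most $2i$ nodes have $\pi(v)\le i$. Numbering the nodes by nondecreasing $\pi$ therefore gives $v\le2\pi(v)$. For $u\in P(v)\subseteq M$, we obtain $u\cdot v\le4|M|\Phi\,2^{-|P(v)|}$. Property 3 now follows from (7). ∎

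### B. A Graph Containing All Listed Graphs

Let $a\ge1$, $\ell\ge4$ and $b\ge0$ be integers, let $0\le W\le n$, and put $\varepsilon=2^{-\ell}$. Assume that
$$(2a+4)\ell+b+4\log\log n\le\log n.\tag{8}$$
The construction stores information about a node's neighbors in a label, as in adjacency labeling [9]. It also uses nodes of full degree and graded edge densities, as in [6].

Let $\mathbb F$ be the field with $2^\ell$ elements, and identify its elements with $\ell$-bit strings. A *type* is a tuple
$$(x,y,t,\sigma)\in\mathbb F^a\times\mathbb F\times\mathbb F^a\times\{0,1\}^b.$$
By (8), the number $T$ of types satisfies $T\le\varepsilon^3n/\log^4n$. Let $s=\lfloor(1/2-5\varepsilon)n/T\rfloor$, and for $k\geq 1$ let $h_k=\min\{\ell,\lfloor b/k\rfloor\}$.

The graph $\Gamma$ has one node, called a *slot*, for each choice of a side in $\{0,1\}$, a type, and an index in $\{1,\dots,s\}$. Its other $n-2Ts$ nodes are called *spare*, and are adjacent to all other nodes.

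Consider two distinct slots with types $(x,y,t,\sigma)$ and $(x',y',t',\sigma')$ and with indices $i$ and $i'$. They are adjacent if one of the following holds in either order.

- **(E1)** Both slots are on side $0$.
- **(E2)** $\langle t,x'\rangle=y'$.
- **(E3)** For some $1\le k\le3\log n$, we have $ii'\le4W(n/T)^2\,2^{-k}$, and the first $h_k$ bits of $y'$ equal one of the first $k$ consecutive $h_k$-bit blocks of $\sigma$.

**Proposition 3.** *If $n$ exceeds an absolute constant, then $\Gamma$ contains every $(\varepsilon,a,W)$-listed graph on $n$ nodes, and*
$$e(\Gamma)\le\frac{n^2}8+13\varepsilon n^2+144\,W\big(\varepsilon+2^{1-2\sqrt b}\big)\,n^2\log^3n.\tag{9}$$

*Proof.* We first count the edges. Rule (E1) gives at most $n^2/8$ edges. There are at most $10\varepsilon n+2T\le12\varepsilon n$ spare nodes, and rule (E2) gives at most $\varepsilon n^2$ edges.

Fix $k$ in (E3). There are $4$ ordered pairs of sides and at most $k2^{-h_k}T^2$ eligible ordered pairs of types. For any $X\geq0$, at most $X\sum_{i\le s}1/i\le X\log n$ pairs of indices satisfy $ii'\le X$. So this value of $k$ gives at most $16Wn^2k\,2^{-k-h_k}\log n$ edges. Since $k+b/k\ge2\sqrt b$, we have $2^{-k-h_k}\le\varepsilon+2^{1-2\sqrt b}$. Summing over $k$ proves (9).

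Now let $H$ be $(\varepsilon,a,W)$-listed. We embed it in four steps.

*Step 1: setting nodes aside.* Property 3 gives $|P(v)|\le3\log n$, and (8) gives $a\le\log n$. Set aside the nodes numbered at most $\varepsilon n$ and the nodes that appear on more than $4(\log n)/\varepsilon$ lists. There are at most $2\varepsilon n$ such nodes. Call the others *kept*.

Delete the set-aside nodes from all lists, and delete the members of $A(v)$ from $P(v)$. Properties 2 and 3 still hold, and property 1 still holds for edges between kept nodes.

Choose $V_1\subseteq L$ of size $\lceil(1/2-\varepsilon)n\rceil$, and put $V_0=V\setminus V_1$. Each of these sets contains at least $(1/2-3\varepsilon)n$ kept nodes.

*Step 2: assigning types.* Choose $x_v\in\mathbb F^a$ and $y_v\in\mathbb F$ uniformly and independently for all kept nodes. Call a kept node $v$ *valid* if the vectors $x_u$ with $u\in A(v)$ are linearly independent. This has probability at least $1-\sum_{i=1}^a\varepsilon^i\ge1-2\varepsilon$.

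If $v$ is valid, choose $t_v$ uniformly among the solutions of
$$\langle t_v,x_u\rangle=y_u\qquad(u\in A(v)).$$
Otherwise choose $t_v$ uniformly from $\mathbb F^a$. With $k=|P(v)|$, form $\sigma_v$ by concatenating the first $h_k$ bits of each $y_u$ with $u\in P(v)$, and pad it to length $b$ with fresh random bits.

Condition on the vectors $x_u$ with $u\in A(v)$. Each of $(x_v,y_v)$, $t_v$ and $\sigma_v$ is then uniform. For $t_v$ with $v$ valid, this is because the system has full rank and a uniform right-hand side. The three are independent because $\{v\}$, $A(v)$ and $P(v)$ are disjoint. Thus the type of $v$ is uniform and independent of its validity.

*Step 3: distribution of the types.* The type and validity of $v$ depend only on random choices made at $v$ and at the at most $4\log n$ nodes on its lists. Each kept node is on at most $4(\log n)/\varepsilon$ lists. Greedy coloring therefore splits the kept nodes into $\chi\le25(\log^2n)/\varepsilon$ groups, with mutually independent outcomes inside each group.

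Consider the following events.

- For each side $j$ and each type, $V_j$ contains at least $s$ valid nodes of that type. The mean lies between $(1/2-4\varepsilon)n/T$ and $n/T$, so we apply (2) with $d=\varepsilon n/T$.
- For each integer $v$ with $\varepsilon n\le v\le n$ and each type, at most $2v/T$ kept nodes among $1,\dots,v$ have that type. Here we apply (2) with $\mu'=v/T$.

There are at most $3n^2$ events. Since $T\le\varepsilon^3n/\log^4n$, each fails with probability at most $\exp(-(\log^2n)/75)$. For large $n$, we can fix an outcome in which all of them hold.

*Step 4: the embedding.* For each side $j$ and each type, take $s$ valid nodes of that type from $V_j$. Place them in the corresponding slots in increasing order, so that node $v$ receives an index at most $2v/T$. Map all remaining nodes bijectively to the spare nodes.

An edge of $H$ is preserved if one end is mapped to a spare node or both ends are on side $0$. Any other edge joins two valid nodes and has an end in $L$. We may name its ends $u,v$ so that $u\in A(v)\cup P(v)$. If $u\in A(v)$, then (E2) applies. If $u\in P(v)$, then (E3) applies with $k=|P(v)|$, because the product of the indices is at most $4uv/T^2\le4W(n/T)^2\,2^{-k}$. ∎

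### C. The Necessary Subgraphs

**Theorem 3.** *Fix $q\ge1$ and let $n=2r-2+q\to\infty$. Then*
$$f(n,r)=\frac{3n^2}8-n^2\,2^{-2\sqrt{\log n}+O(\log\log n)},$$
*where the implied constant depends on $q$. In particular, this holds for $r=\lceil n/2\rceil$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, take $a=\lceil C\log\log n\rceil$ and $W=(\log n)^{4q+1}$ from Lemma 2. Let $\ell=\lceil2\sqrt{\log n}\rceil$, and let $b$ be the largest integer allowed by (8). Then $b=\log n-O(\sqrt{\log n}\,\log\log n)$, so
$$2\sqrt b\ge2\sqrt{\log n}-O(\log\log n).$$
Since $\varepsilon\ge2/\sqrt n$, Lemma 2 and Proposition 3 show that $\Gamma$ is a host. By (9),
$$e(\Gamma)\le\frac{n^2}8+n^2\,2^{-2\sqrt{\log n}}(\log n)^{O(1)}.$$
The complement of $\Gamma$ is the required necessary graph. ∎

**Theorem 4.** *Let $n\to\infty$, with $r\geq 2$ and $n\geq 2r-1$. If $q=o(\log n)$, then $f(n,r)=(3/8-o(1))n^2$. If $q/\log n\to\infty$, then $f(n,r)=o(n^2)$.*

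*Proof.* Proposition 2 gives both upper bounds. Suppose that $q=o(\log n)$. Fix $\ell\ge4$, and put $\varepsilon=2^{-\ell}$ and $a=4(q+\ell+1)/\varepsilon$.

Let $H$ be the complement of an $r$-robust graph, and let $L$ be the set of its nodes of degree less than $a$. Form $B$ by choosing each node independently with probability $\varepsilon/2$. By (1) with $\theta=1/2$, a node outside $L$ belongs to $R(B)$ with probability at most $2^qe^{-\varepsilon a/4}\le\varepsilon/2$. Lemma 1 then gives
$$n/2\le\mathbb E\,|B\cup R(B)|\le|L|+\varepsilon n.$$
Set $A(u)=N(u)$ for $u\in L$, and leave all other lists empty. This shows that $H$ is $(\varepsilon,a,0)$-listed.

Since $a=o(\log n)$, condition (8) holds with $b=0$ for large $n$. Proposition 3 gives a host with at most $(1/8+13\varepsilon)n^2$ edges. As $\varepsilon$ can be made arbitrarily small, the theorem follows. ∎

**Remark 1.** The complement of $\Gamma$ is not itself robust, since the spare nodes are isolated in it. Its position inside a robust graph also depends on that graph. Theorems 2–4 are asymptotic and give no useful estimate for small networks, whereas Theorem 1 is exact throughout its range.

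## V. Conclusion

We determined how far the necessary subgraph structures of [2] can be extended. (a) For large $n$, one explicit graph lies in every maximally robust graph and accounts for all but a $2^{-2\sqrt{\log n}+O(\log\log n)}$ fraction of the edges of a sparsest one. This fraction is optimal up to a polylogarithmic factor. (b) The number of edges of a densest necessary subgraph drops from $(3/8-o(1))n^2$ to $o(n^2)$ as $n-2r$ passes the scale $\log n$. (c) The largest necessary clique is now known for all $r\ge2$ and $n\ge2r-1$. The power of the logarithm in Theorem 3 remains open, as does the value of $f(n,r)/n^2$ when $n-2r$ is a constant multiple of $\log n$.
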